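# Graph Convolution without Self-Connections Squares the Generalization Rates of Norm-Bounded Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender based on a graph convolution network (GCN) trains one vector per node and propagates these vectors over a graph made of its own training data. We analyze this procedure with $n$ users and items and $m$ training interactions. We assume that node vectors have bounded norm and that no user-item pair is expected to occur more than once. We assume no low-rank, community or spectral structure.

For Lipschitz losses, matrix factorization has generalization gap $\sqrt{n/m}$. We prove that a final convolution without self-connection reduces the gap to $O(n/m)$ at every embedding dimension, under a condition on negative sampling. A coordinatewise activation costs only a logarithmic factor. If all expected degrees are $\Omega(m/n)$ and the training data are ranked with a constant margin, the ranking error improves from $n/m$ to $\tilde O((n/m)^2)$. Both rates are minimax optimal, the second up to logarithms.

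We also determine the worst-case gap of LightGCN with random-walk normalization at every depth. Finally, we give distributions on which a one-layer GCN has excess ranking error $O(n/m)$, while matrix factorization without item biases, trained on the same triplets, has excess error $\Omega(\sqrt{n/m})$.

## 1 Introduction

GCN-based recommenders such as NGCF [1] and LightGCN [2] often predict held-out interactions better than matrix factorization (MF) trained with the same BPR loss [3]. Expressiveness cannot be the reason, because their scores are again inner products of user and item vectors. It is natural to ask what the convolution contributes statistically.

Deng, Lian, Wu and Chen [4] established learning guarantees for these models. For $L$ layers of width $d$, their inductive bound has order $\mathcal C^{2L}d/\sqrt m$ up to logarithmic terms, where $\mathcal C$ depends on the graph and on the weight norms. That analysis holds the input vectors and the graph fixed. In collaborative filtering, however, the input vectors are trained, and in LightGCN they are the only parameters. Moreover, each training interaction is both a label and an edge. The bound also does not show that convolution improves on MF.

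We treat trained vectors and a sample-dependent graph together, and show that convolution replaces the effective number of parameters $n$ by about $n^2/m$. For constant norms and margins, under the assumptions of Section 2.3, the worst-case rates are as follows, up to logarithms.

| | MF | Convolution without self-connection |
|---|---|---|
| Lipschitz loss | $\sqrt{n/m}$ | $n/m$ |
| Zero training margin error, expected degrees $\Omega(m/n)$ | $n/m$ | $(n/m)^2$ |

The MF column is classical [5, 6]. The contributions are:

- **Upper bounds.** We prove the right-hand column in both inductive and transductive learning, for every dimension. Earlier layers enter only through the norm of their output (Theorems 1 and 2).
- **The role of the architecture.** LightGCN with random-walk normalization and equal layer weights has worst-case gap $\Theta\big(\frac1{L+1}\sqrt{n/m}+n/m\big)$. A wide dense layer placed after a ReLU destroys the improvement (Propositions 1 and 2).
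- **Optimality and separation.** In inductive learning, no learner beats these rates. On an explicit distribution, MF without item biases is polynomially worse than a one-layer GCN, whatever its dimension or weight decay, and with or without the Item Mixture strategy of [4] (Theorem 3).

## 2 Preliminaries

### 2.1 Problem Setup

Let $V=\mathcal U\cup\mathcal I$ be the set of users and items, with $n=|V|$. A triplet $z=(u,i,j)$ records that user $u$ interacted with item $i$ and prefers it to item $j$. The training set is $S_m=\{(u_k,i_k,j_k)\}_{k=1}^m$, with $m\ge2$.

- In *inductive learning*, $S_m$ is drawn i.i.d. from a distribution $\mathcal D$.
- In *transductive learning*, $S_m$ is a uniformly random $m$-subset of a fixed set $S$, and $\mathcal D$ denotes the uniform distribution on $S$.

For a score function $f$, write $\Delta_f(z)=f(u,i)-f(u,j)$ and
$$\mathcal L(f)=\mathbb E_{z\sim\mathcal D}\,\ell(\Delta_f(z)),\qquad \hat{\mathcal L}(f)=\frac1m\sum_{k}\ell(\Delta_f(z_k)).$$
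In transductive learning, the held-out loss minus the training loss equals $\frac{|S|}{|S|-m}(\mathcal L-\hat{\mathcal L})$.

The ranking error is $\mathrm{err}(f)=\Pr(\Delta_f<0)+\frac12\Pr(\Delta_f=0)$, and $\mathrm{err}^*$ is its minimum over all score functions. The margin error is $\mathrm{err}_\gamma(f)=\Pr(\Delta_f<\gamma)$, with empirical version $\widehat{\mathrm{err}}_\gamma(f)$.

The graph is built from the training set. Its symmetric adjacency matrix has entries $\hat A_{ui}=\hat A_{iu}=|\{k:(u_k,i_k)=(u,i)\}|$, and we set $\bar A=\mathbb E\hat A$. The row sums of these matrices are $\hat D_v$ and $D_v$, and their row-normalized versions are $\hat P$ and $\bar P$. Zero rows stay zero. We write $D_v^+=\max(D_v,1)$.

Vector norms are Euclidean unless marked. The symbols $c,C,C_0,D_0$ denote positive absolute constants, and $c,C$ may change from line to line.

### 2.2 GCN-based Recommenders

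Fix a 1-Lipschitz activation $\phi$ with $\phi(0)=0$, applied coordinatewise. Fix also a nondecreasing function $s:[0,\infty)\to[0,1]$ for which $s(t)/t$ is nonincreasing. Define matrices $\hat M$ and $\bar M$ by their rows, $\hat M_v=s(\hat D_v)\hat P_v$ and $\bar M_v=s(D_v)\bar P_v$.

The class $\mathcal F(B,\rho)$ consists of all scores
$$f(u,i)=\langle e_u,e_i\rangle,\qquad e_v=\phi\big((\hat Mh)_v+r_v\big),\qquad \|h_v\|\le B,\quad\|r_v\|\le\rho,\tag{1}$$
where $h_v,r_v\in\mathbb R^d$ and $d$ is arbitrary. We call $h$ the *messages* and $r$ the *self-connection*, and put $R=B+\rho$. Our bounds are uniform over $h$ and $r$, so these may come from any network and any training algorithm.

**MF** is the case $B=0$, $\phi=\mathrm{id}$.

**LightGCN** with random-walk normalization computes $e=\sum_{l=0}^L\alpha_l\hat P^lx$, where $\alpha_l\ge0$ and $\sum_l\alpha_l=1$. If $\|x_v\|\le1$, it has the form (1) with $s\equiv1$, $h=\sum_{l\ge1}\alpha_l\hat P^{l-1}x$, $B=1-\alpha_0$ and $\rho=\alpha_0$.

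**NGCF** with final-layer readout, as studied in [4], also has the form (1). The linearly transformed neighbor states give $h$. The node's own term and the Hadamard-product term give $r$.

### 2.3 Assumptions

**Assumption 1 (No heavy pair).** $\bar A_{ui}\le1$ for all $u,i$.

In transductive learning, this holds automatically when the interactions $(u,i)$ in $S$ are distinct, so every simple bipartite graph is allowed. The assumption implies
$$m\le n^2,\qquad \|\bar M_v\|^2\le\max_w\bar P_{vw}\le1/D_v^+.\tag{2}$$

**Assumption 2 (Negatives).** For some $\kappa\ge1$, every item $w$ satisfies $\Pr(j=w)\le\kappa\Pr(i=w)$.

Implementations often redraw negatives in each epoch. We say that negatives are *fresh* if the loss of $(u,i)$, in both $\mathcal L$ and $\hat{\mathcal L}$, is $\mathbb E_{j\sim\nu}\,\ell(f(u,i)-f(u,j))$ for a sampler $\nu$ shared by all users. Assumption 2 is not needed in that case.

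## 3 Generalization Bounds

### 3.1 Main Results

The class (1) depends on the sample, so symmetrization does not apply to it directly. The first lemma places it inside a deterministic class. It needs neither assumption and allows nodes of arbitrarily small degree.

**Lemma 1 (Uniform control of the graph noise).** *With probability at least $1-e^{-n}$, for every $d$ and every $h$ with $\max_v\|h_v\|\le B$, the vectors $\xi_v=((\hat M-\bar M)h)_v$ satisfy*
$$\max_v\|\xi_v\|\le2B,\qquad\sum_vD_v^+\|\xi_v\|^2\le C_0B^2n.\tag{3}$$

The next two lemmas bound Rademacher averages without reference to the dimension. In both, $\sigma_1,\dots,\sigma_m$ are independent uniform signs, $p_k$ and $q_k$ are fixed vectors, and $T^2=\sum_k(\|p_k\|^2+\|q_k\|^2)$.

**Lemma 2 (Non-linear embeddings).** *Let $H$ range over matrices, with any number of columns, such that $\|H\|_F\le F$ and all vectors $a_k=\phi(H^\top p_k)$ and $b_k=\phi(H^\top q_k)$ have norm at most $R$. Then*
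$$\mathbb E\sup_H\Big|\sum_k\sigma_k\langle a_k,b_k\rangle\Big|\le CRFT\log^{3/2}(2m).$$

**Lemma 3 (Linear embeddings).**

*(i) If $p_k,q_k\in\mathbb R^V$ have $\ell_1$-norm at most 1, then*
$$\mathbb E\sup_{\max_v\|h_v\|\le1}\Big|\sum_k\sigma_k\langle h^\top p_k,h^\top q_k\rangle\Big|\le C\sqrt n\,T.$$

*(ii) Fix nodes $v_k,w_k$. Let $\zeta$ and $b$ range over node vectors with $\sum_k\|\zeta_{v_k}\|^2\le Q^2$ and $\max_w\|b_w\|\le1$. Then*
$$\mathbb E\sup_{\zeta,b}\Big|\sum_k\sigma_k\langle\zeta_{v_k},b_{w_k}\rangle\Big|\le C\sqrt n\,Q.$$

**Theorem 1 (Generalization bound).** *Let $\ell$ be $C_\ell$-Lipschitz and let Assumptions 1 and 2 hold. In inductive or transductive learning, with probability at least $1-\delta-e^{-n}$, every $f\in\mathcal F(B,\rho)$ satisfies*
$$|\mathcal L(f)-\hat{\mathcal L}(f)|\le CC_\ell R\left[\Lambda\Big(\sqrt\kappa\,B\,\frac nm+\rho\sqrt{\frac nm}\Big)+R\sqrt{\frac{\log(1/\delta)}m}\right].$$
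*Here $\Lambda=1$ if $\phi$ is the identity, and $\Lambda=\log^{3/2}(2m)$ otherwise. With fresh negatives, the bound holds with $\kappa=1$, without Assumption 2, simultaneously for all samplers $\nu$.*

By (2), $1/\sqrt m\le n/m$, so the confidence term does not spoil the rate.

**Remark 1.** Write $\hat Mh=\bar Mh+\xi$. The rows of $\bar M$ have norm at most $D_v^{-1/2}$. By Lemma 1, $\xi_v$ has the same order on average, even when $h$ is fitted to the sample. Each part therefore gains a factor $\sqrt{n/m}$ over free embeddings. The second part accounts for the reuse of labels as edges.

For a smooth loss such as BPR, training also competes at this rate with the best model on the unknown population graph.

**Corollary 1.** *Consider inductive learning under Assumptions 1 and 2, and let $\ell$ and $\ell'$ be 1-Lipschitz. Let $\hat f$ minimize $\hat{\mathcal L}$ over the models $e=\hat Ph$ with $\max_v\|h_v\|\le1$. Let $\bar f_h$ be the model $e=\bar Ph$. Then*
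$$\mathbb E\,\mathcal L(\hat f)\le\inf_{\max_v\|h_v\|\le1}\mathcal L(\bar f_h)+C\kappa\,n/m.$$

A faster rate holds when the training error is small. Define
$$n_{\rm eff}=\rho^2n+B^2\min_{t\ge1}\Big(\frac nt+|\{v:D_v<t\}|\Big).$$

**Theorem 2 (Margin bound).** *Let Assumption 1 hold and fix $\gamma>0$. In inductive or transductive learning, with probability at least $1-\delta-e^{-n}$, every $f\in\mathcal F(B,\rho)$ satisfies*
$$\mathrm{err}(f)\le2\,\widehat{\mathrm{err}}_\gamma(f)+C\,\frac{R^2n_{\rm eff}\log^6(2m)}{\gamma^2m}+C\,\frac{\log(2/\delta)}m.$$
*In particular, suppose that $\rho=0$ and $\min_vD_v\ge\beta m/n\ge1$. Then the middle term is at most $C\beta^{-1}B^4\gamma^{-2}(n/m)^2\log^6(2m)$.*

### 3.2 Discussion

**The Role of the Normalized Graph.** Let $\tilde A=\hat D^{-1/2}\hat A\hat D^{-1/2}$, so that $\tilde A^l=\hat D^{1/2}\hat P^l\hat D^{-1/2}$ for $l\ge1$. Suppose the nonzero training degrees lie in a range $[D_{\min},D_{\max}]$ fixed in advance. Then symmetrically normalized LightGCN with $\|x_v\|\le1$ has the form (1) with
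$$s(t)=\min\big(1,\sqrt{t/D_{\max}}\big),\qquad B=(1-\alpha_0)\sqrt{D_{\max}/D_{\min}},\qquad\rho=\alpha_0.$$
Theorem 1 thus loses at most one factor $D_{\max}/D_{\min}$, at any depth.

**The Role of the Number of Layers.** For LightGCN with random-walk normalization, $\|x_v\|\le1$ and $\kappa=C_\ell=1$, Theorem 1 gives an expected gap of $O(\alpha_0\sqrt{n/m}+n/m)$. Both terms are necessary.

**Proposition 1.** *Let $D\ge D_0$ be an integer, let $K$ be even, and set $n=2KD$ and $m=KD^2$. There is an inductive problem with $\ell(t)=-t$, satisfying Assumptions 1 and 2 with $\kappa=1$, with the following property. For all $L$, all layer weights and all $d\ge2$, LightGCN with random-walk normalization has*
$$\mathbb E\sup_{\max_v\|x_v\|\le1}|\mathcal L-\hat{\mathcal L}|\ge c\big(\alpha_0\sqrt{n/m}+n/m\big).$$

With the usual weights $\alpha_l=1/(L+1)$, the order of the worst-case gap decreases until $L\approx\sqrt{m/n}$ and then stays at $n/m$.

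**The Role of the Non-linear Activation Function.** An activation alone costs at most a logarithmic factor. A linear map of norm at most 1, applied directly after the convolution, costs nothing because it can be absorbed into $h$. Applying the activation and then the linear map can lose almost the whole gain.

**Proposition 2.** *Let $D\ge D_0$ be a power of two, and set $n=2D^2$ and $m=D^3$. Consider the models $e_v=W\,\mathrm{ReLU}((\hat Ph)_v)$ of unrestricted width, with $\|W\|_2\le1$ and $\|h_v\|\le1$. There is an inductive problem with $\ell(t)=-t$, satisfying Assumptions 1 and 2 with $\kappa=1$, on which*
$$\sup(\mathcal L-\hat{\mathcal L})\ge c\sqrt{n/m}\,/\log^2n$$
*with probability at least $1/2$.*

## 4 Optimality and Comparison with Matrix Factorization

A small gap is useful only if the class contains good predictors. We now compare learners by their *excess error* $\mathbb E\,\mathrm{err}(\hat f)-\mathrm{err}^*$.

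To *reverse* a user $u$ is to replace each of that user's training triplets $(u,i,j)$ by $(u,j,i)$. A possibly randomized learner is *reversal-equivariant* if, for every sample and every $u$, reversing $u$ changes the law of $\hat f(u,\cdot)$ into the law of $-\hat f(u,\cdot)$.

MF without item biases, trained on the given triplets, has this property. Each margin $\langle e_u,e_i-e_j\rangle$ is unchanged when we reverse $u$ and negate $e_u$. So are weight decay and norm constraints. So is the Item Mixture loss of [4], which mixes triplets of the same user. SGD and Adam, started from independent sign-symmetric vectors, commute with this transformation at every dimension and stopping time.

Fix $\gamma=1/200$. The *GCN learner* minimizes the empirical ramp loss $\ell(t)=\min(1,(1-t/\gamma)_+)$ over the models $e=\hat Ph$ with $h_v\in\mathbb R^2$ and $\|h_v\|\le1$.

**Theorem 3.** *Consider inductive learning with $n=6KD$ and $m=KD^2$, for integers $D\ge D_0$ and $K\ge1$. There are families of distributions $\mathcal P_{\rm GCN}\subset\mathcal P_{\rm MF}$ that satisfy Assumptions 1 and 2 with $\kappa=2$. Their noiseless members, those with $\mathrm{err}^*=0$, have $\min_vD_v\ge m/n$. The following statements hold.*

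*(a) On each member of $\mathcal P_{\rm MF}$, some MF model with $\|e_v\|\le1$ has $\mathrm{err}_\gamma=\mathrm{err}^*$. On each member of $\mathcal P_{\rm GCN}$, some fixed $h$ with $\|h_v\|\le1$ gives a model $e=\hat Ph$ with $\mathbb E\,\mathrm{err}_\gamma\le\mathrm{err}^*+Ce^{-cD}$.*

*(b) On $\mathcal P_{\rm GCN}$, the GCN learner has excess error at most $Cn/m$. On the noiseless members, it has excess error at most $C(n/m)^2\log^6(2m)$.*

*(c) Every learner has worst-case excess error at least $cn/m$ on $\mathcal P_{\rm GCN}$ and at least $c\sqrt{n/m}$ on $\mathcal P_{\rm MF}$. On their noiseless members, the respective lower bounds are $c(n/m)^2$ and $cn/m$.*

*(d) There is a single member of $\mathcal P_{\rm GCN}$ on which every reversal-equivariant learner has excess error at least $c\sqrt{n/m}$.*

**Remark 2.** On these families, excess error $\epsilon$ requires order $1/\epsilon$ interactions per node for the GCN learner, and at least order $1/\epsilon^2$ for reversal-equivariant learners. Both receive the same data. The convolution pools weak evidence across users with similar neighborhoods, whereas an equivariant learner must orient each user's preferences from that user's own triplets.

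## 5 Related Work

**Generalization of graph models.** The closest work is [4], from which we take the pairwise setting and the questions about normalization, depth and activation. Vasileiou et al. [7] give covering-number bounds for link prediction, and Chung et al. [8] analyze a linear network under a graphon model. Zhu et al. [9] study the overfitting caused by using target links as edges. Jiao et al. [10] bound link-prediction risk by an abstract Rademacher term plus a term proportional to the spectral distance between the observed and true graphs.

The variance reduction of neighborhood averaging is known. Baranwal et al. [11] obtain a square-root-of-degree gain in separability for contextual block models. El-Yaniv and Pechyony [12] bound transductive complexity by the Frobenius norm of a fixed operator. To our knowledge, earlier work does not give the squared rates for trained embeddings on a graph formed from the training labels.

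**Matrix factorization.** Srebro and Shraibman [5] derived the $\sqrt{n/m}$ rate from Grothendieck's inequality, and Lemma 3 builds on their argument. Ledent et al. [13] exploit the interaction pattern when the sampling distribution has low rank and additional unlabeled samples are available. Shen et al. [14] interpret graph convolution for recommendation as low-pass filtering.

**Techniques.** Guédon and Vershynin [15] applied Grothendieck's inequality to sparse random graphs, and Lemma 1 uses a degree-weighted, localized form of their idea. Theorem 2 uses the optimistic-rate theorem of [6]. Lower bounds through equivariance appear in the work of Ng [16] and of Li et al. [17], and Theorem 3(c) uses Assouad's method.

## 6 Conclusion

Under the stated norm and sampling assumptions, a final convolution without self-connection squares the worst-case rates of MF, although the graph is the training set itself. A self-connection of size $\rho$ brings back the slow rate in proportion to $\rho$.

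The results have several limits. The class (1) is a subclass of norm-bounded MF, so its approximation error can be larger, and we do not claim that it wins on every distribution. We constrain the norm of each node vector, which is stronger than weight decay. The lower bounds are proved for inductive learning only. Finally, we do not analyze the computational cost of minimizing the ramp loss.

---

## Notations and Standard Facts

We write $\iota_v$ for the basis vector of node $v$, $\mathbf 1$ for the all-ones vector, and $Z=\hat A-\bar A$. Besides symmetrization, contraction and standard concentration inequalities, we use the following results.

**Fact 1 (Grothendieck; see [5, 15]).** For a real matrix $G$ and vectors $x_v,y_w$ of norm at most 1,
$$\Big|\sum_{v,w}G_{vw}\langle x_v,y_w\rangle\Big|\le2\max_{a,b\in\{\pm1\}^V}a^\top Gb.$$

**Fact 2 ([18]).** The expectation of a continuous convex function of the empirical measure is no larger under sampling without replacement than under sampling with replacement.

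**Fact 3 (Dual Sudakov and Dudley inequalities [19]).** For a seminorm $|\cdot|$ and a standard Gaussian vector $g$, the Euclidean unit ball has an $\epsilon$-net in $|\cdot|$ of log-cardinality at most $C(\mathbb E|g|)^2/\epsilon^2$. If $\mathcal W\subset\mathbb R^m$ lies in the centered ball of radius $A$ and has Euclidean covering numbers $\mathcal N(\epsilon)$, then for $0<\alpha\le A$,
$$\mathbb E\sup_{w\in\mathcal W}|\langle\sigma,w\rangle|\le C\alpha\sqrt m+C\int_\alpha^A\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon.$$

**Fact 4 ([6, Theorem 1], followed by the AM–GM inequality).** Let $\ell:\mathbb R\to[0,1]$ have a $\beta$-Lipschitz derivative. For a fixed class $\mathcal G$, put
$$\mathfrak R_m=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal G}\frac1m\Big|\sum_k\sigma_k\Delta_f(z_k)\Big|.$$
With probability at least $1-\delta$ over an i.i.d. sample, every $f\in\mathcal G$ satisfies
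$$\mathcal L(f)\le2\hat{\mathcal L}(f)+C\beta\,\mathfrak R_m^2\log^3(2m)+C\log(1/\delta)/m.$$

## A Proof of Lemma 1

We may take $B=1$. The proof has three parts.

- We bound $a^\top Zb$ on a grid adapted to the degrees (Step 1).
- We pass to vectors and derive a self-bounding inequality (Step 2).
- We account for the normalization (Step 3).

**Step 1: Scalar test functions.** For $a,b\in[-1,1]^V$, the quantity $\frac12a^\top\hat Ab$ is a sum of $m$ copies of $X=\frac12(a_ub_i+a_ib_u)\in[-1,1]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{X-\mathbb EX}\le e^{\mathbb EX^2}$. Also $X^2\le\frac12(a_u^2+a_i^2)$. Hence
$$\mathbb E\exp\big(\tfrac12a^\top Zb\big)\le\exp\Big(\tfrac12\sum_vD_va_v^2\Big).$$
By Fact 2, the same bound holds in transductive learning.

Let $N_v=\lceil\sqrt{D_v^+}\,\rceil$, so that $D_v\le N_v^2\le4D_v^+$. Take $t\in\mathbb Z^V$ with $|t_v|\le N_v$, set $a_v=t_v/N_v$, and take $b\in\{\pm1\}^V$. By Markov's inequality, the bound
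$$a^\top Zb\le3\|t\|^2+6n\tag{4}$$
fails with probability at most $e^{-\|t\|^2-3n}$. Since $\sum_{t\in\mathbb Z}e^{-t^2}<2$, the total failure probability over all $t$ and $b$ is at most $4^ne^{-3n}\le e^{-n}$. We now assume that (4) holds for all $t$ and $b$.

**Step 2: Vector test functions.** Let $\|g_v\|\le1$ and $\|h_v\|\le1$, and put $t_v=\lceil N_v\|g_v\|\rceil$. Then $g_v$ is $t_v/N_v$ times a vector in the unit ball, and $\|t\|^2\le8\sum_vD_v^+\|g_v\|^2+2n$. Apply Fact 1 to $\mathrm{diag}(t_v/N_v)Z$, and use (4) for every signing of $t$. This gives
$$\sum_v\langle g_v,(Zh)_v\rangle\le6\|t\|^2+12n\le48\sum_vD_v^+\|g_v\|^2+24n.$$

Define
$$y_v(h)=\min\big(1,\|(Zh)_v\|/D_v^+\big),\qquad Y(h)=\sum_vD_v^+y_v(h)^2.$$
Choose $g_v$ of length $y_v(h)/96$ in the direction of $(Zh)_v$. The previous inequality yields $Y(h)/96\le Y(h)/192+24n$. Thus $Y(h)\le Cn$ for every $h$, including the scalar messages $h=\mathbf 1$.

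**Step 3: Normalization.** We always have $\|\xi_v\|\le2$, so nodes with $D_v<1$ contribute at most $4n$ to the sum in (3). For $D_v\ge1$, we use the identity
$$D_v\big((\hat P-\bar P)h\big)_v=(Zh)_v-(Z\mathbf 1)_v(\hat Ph)_v,$$
which also holds when $\hat D_v=0$. The two monotonicity properties of $s$ give $|s(\hat D_v)-s(D_v)|\le|(Z\mathbf 1)_v|/D_v$. Consequently,
$$\|\xi_v\|\le\min\Big(2,\frac{\|(Zh)_v\|+2|(Z\mathbf 1)_v|}{D_v}\Big)\le2y_v(h)+2y_v(\mathbf 1).$$
These nodes contribute at most $8Y(h)+8Y(\mathbf 1)\le Cn$. ∎

## B Proof of Lemma 2

We first reduce the problem to one coordinate, and then cover the one-coordinate class. Assume $R,F,T>0$ and set
$$A=RT/F,\qquad\tau_k=\max\big(\|p_k\|,\|q_k\|,T/\sqrt m\big).$$
Then $\sum_k\tau_k^2\le2T^2$ and $\tau_k\in[T/\sqrt m,T]$.

**Step 1: One coordinate.** Let $\mathcal K$ be the set of pairs $(a,b)\in\mathbb R^m\times\mathbb R^m$ satisfying
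$$a_k=\psi(\langle p_k,x\rangle),\qquad b_k=\psi(\langle q_k,x\rangle),\qquad\sum_k\tau_k^2(a_k^2+b_k^2)\le A^2,$$
for some $\|x\|\le1$ and some 1-Lipschitz $\psi$ with $\psi(0)=0$.

For a nonzero column $x^l$ of $H$, define
$$\omega_l^2=\|x^l\|^2+A^{-2}\sum_k\tau_k^2(a_{kl}^2+b_{kl}^2).$$
Then $\sum_l\omega_l^2\le5F^2$. The pair $(a_{\cdot l},b_{\cdot l})/\omega_l$ lies in $\mathcal K$, as witnessed by $x=x^l/\omega_l$ and $\psi(t)=\phi(\omega_lt)/\omega_l$. Zero columns contribute nothing, so
$$\Big|\sum_k\sigma_k\langle a_k,b_k\rangle\Big|\le5F^2\sup_{(a,b)\in\mathcal K}\Big|\sum_k\sigma_ka_kb_k\Big|.\tag{5}$$

**Step 2: Covering number.** Put $\|(a,b)\|_*=\max_k\max(|a_k|,|b_k|)/\tau_k$, which is at most 1 on $\mathcal K$. Let $0<\epsilon\le1$.

The seminorm $|x|=\|(\langle p_k,x\rangle,\langle q_k,x\rangle)_k\|_*$ has Gaussian mean at most $\sqrt{2\log(4m)}$. By Fact 3, the choices of $x$ have an $\epsilon$-net of log-cardinality $C\log(2m)/\epsilon^2$.

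Round each $\tau_k$ up to a power of two. Only $O(\log(2m))$ values $\tau$ occur. For each of them, the restrictions of the functions $\psi$ to $[-\tau,\tau]$ have a uniform $\epsilon\tau$-net of log-cardinality $C/\epsilon$.

Combining these nets approximates $a_k$ and $b_k$ within $3\epsilon\tau_k$. After rescaling $\epsilon$ and moving the centers into $\mathcal K$, we obtain an $\epsilon$-net of $\mathcal K$ in $\|\cdot\|_*$ of log-cardinality $C\log(2m)/\epsilon^2$.

**Step 3: Chaining.** On $\mathcal K$ we have $\|a\odot b\|\le A$ and
$$\|a\odot b-a'\odot b'\|\le\|(a-a')\odot b\|+\|a'\odot(b-b')\|\le2A\|(a-a',b-b')\|_*.$$
Dudley's inequality with $\alpha=A/\sqrt m$ bounds the expected supremum over $\mathcal K$ in (5) by $CA\log^{3/2}(2m)$. The lemma follows because $F^2A=RFT$. ∎

## C Proof of Lemma 3

**(i)** By Fact 1, applied to $\sum_k\sigma_kp_kq_k^\top$, the supremum is at most
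$$2\max_{x,y\in\{\pm1\}^V}\sum_k\sigma_k\langle p_k,x\rangle\langle q_k,y\rangle.$$
We have $ab=\frac14(a+b)^2-\frac14(a-b)^2$, and $t^2/4$ is 1-Lipschitz on $[-2,2]$. Contraction therefore bounds the expected maximum by
$$2\,\mathbb E\Big\|\sum_k\sigma_kp_k\Big\|_1+2\,\mathbb E\Big\|\sum_k\sigma_kq_k\Big\|_1\le4\sqrt n\,T.$$

**(ii)** Let $m_v=|\{k:v_k=v\}|$. By Cauchy–Schwarz, the absolute value of the sum is at most $Q\sqrt{W(b)}$, where
$$W(b)=\sum_{v:m_v>0}\frac1{m_v}\Big\|\sum_{k:v_k=v}\sigma_kb_{w_k}\Big\|^2.$$
This quadratic form is positive semidefinite, so Fact 1 gives $\sup_bW(b)\le2\max_{x\in\{\pm1\}^V}W(x)$.

For fixed $x$, $W(x)$ is a sum of at most $n$ squares of independent 1-sub-Gaussian variables. Hence $\mathbb Ee^{W(x)/4}\le2^{n/2}$, and $\mathbb E\max_xW(x)\le4\log(2^n2^{n/2})\le5n$. ∎

## D Proof of Theorem 1 and Corollary 1

**Step 1: A deterministic class.** Let $\mathcal G$ consist of the scores with embeddings
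$$e_v=\phi\big((\bar Mh)_v+\xi_v+r_v\big),$$
where $h$ and $r$ are as in (1), $\xi$ is any family satisfying (3), and each argument of $\phi$ has norm at most $R$. This class does not depend on the sample. By Lemma 1, it contains $\mathcal F(B,\rho)$ with probability at least $1-e^{-n}$.

Put $\Phi=\sup_{\mathcal G}|\mathcal L-\hat{\mathcal L}|$, and first consider an i.i.d. sample. We may assume $\ell(0)=0$. Symmetrization and contraction give
$$\mathbb E\Phi\le\frac{4C_\ell}m\Big(\mathbb E\sup_{\mathcal G}\Big|\sum_k\sigma_k\langle e_{u_k},e_{i_k}\rangle\Big|+\mathbb E\sup_{\mathcal G}\Big|\sum_k\sigma_k\langle e_{u_k},e_{j_k}\rangle\Big|\Big).$$
We show that each expectation on the right is at most
$$C\Lambda R\sqrt{n(\kappa B^2n+\rho^2m)}.\tag{6}$$

Let $(v_k)$ be any of the sequences $(u_k)$, $(i_k)$, $(j_k)$, and let $m_v$ count the occurrences of $v$ in it. Assumption 2 gives
$$\mathbb Em_v\le\kappa D_v,\qquad\mathbb E\sum_k1/D^+_{v_k}\le\kappa n.\tag{7}$$

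**Step 2: General activation.** Define
$$p_v=\big(B\bar M_v,\ B\iota_v/\sqrt{D_v^+},\ \rho\,\iota_v\big)\in\mathbb R^{3n}.$$
Let $H$ have three blocks of rows, namely $h_v/B$, $\sqrt{D_v^+}\,\xi_v/B$ and $r_v/\rho$, with $0/0=0$. Then $e_v=\phi(H^\top p_v)$ and $\|H\|_F^2\le(C_0+2)n$.

By (2), $\|p_v\|^2\le2B^2/D_v^++\rho^2$. Thus (7) gives $\mathbb ET^2\le4\kappa B^2n+2\rho^2m$. Lemma 2 and Jensen's inequality prove (6).

**Step 3: Identity activation.** With $\zeta=\xi+r$, we have
$$\langle e_v,e_w\rangle=\langle(\bar Mh)_v,(\bar Mh)_w\rangle+\langle\zeta_v,e_w\rangle+\langle(\bar Mh)_v,\zeta_w\rangle.$$
By Lemma 3(i), (2) and (7), the first term contributes at most $CB^2\sqrt\kappa\,n$.

For the other two terms, (3) and (7) give
$$\sum_k\|\zeta_{v_k}\|^2\le Q^2:=2\rho^2m+4\kappa C_0B^2n+8B^2\sum_v(m_v-2\mathbb Em_v)_+.$$
For $\mu>0$ we have $(x-2\mu)_+\le(x-\mu)^2/(4\mu)$. Since $m_v$ is binomial, each term of the last sum has expectation at most $1/4$. Hence $\mathbb EQ^2\le C(\kappa B^2n+\rho^2m)$, and Lemma 3(ii) proves (6) with $\Lambda=1$.

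**Step 4: Fresh negatives.** The gap for any $\nu$ is at most the largest gap for a single fixed negative item. We may therefore replace every $e_{j_k}$ by one vector $\phi(w)$, and include $\|w\|\le R$ in the supremum defining $\Phi$. For $u_k$ and $i_k$, (7) holds with $\kappa=1$.

In Step 2, append the row $\sqrt n\,w/R$ to $H$, and let $q_k$ be $R/\sqrt n$ times the new basis vector. This adds at most $n$ to $\|H\|_F^2$. The vectors $q_k$ contribute $mR^2/n\le2B^2n+2\rho^2m$ to $T^2$.

In Step 3, use
$$\Big|\sum_k\sigma_k\langle(\bar Mh)_{u_k},w\rangle\Big|\le BR\Big\|\sum_k\sigma_k\bar M_{u_k}\Big\|_1,$$
whose right side has expectation at most $BRn$. Apply Lemma 3(ii) to the terms $\langle\zeta_{u_k},w\rangle$. In both cases, (6) holds with $\kappa=1$.

**Step 5: Concentration.** Changing one triplet changes $\Phi$ by at most $4C_\ell R^2/m$. Let $\mu$ be the i.i.d. mean of $\Phi$. The bounded-differences inequality gives
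$$\mathbb Ee^{\lambda(\Phi-\mu)}\le\exp(2\lambda^2C_\ell^2R^4/m)\qquad(\lambda>0).$$
The function $e^{\lambda\Phi}$ is convex in the empirical measure. By Fact 2, the same bound therefore holds without replacement, with the same $\mu$. Markov's inequality proves Theorem 1 in both settings. ∎

By (2), both $1/\sqrt m$ and $e^{-n}$ are at most $n/m$. Integrating Theorem 1 for $\phi=\mathrm{id}$ and $R=1$ thus gives
$$\mathbb E\sup_{\mathcal F(B,\rho)}|\mathcal L-\hat{\mathcal L}|\le CC_\ell\big(\sqrt\kappa\,n/m+\rho\sqrt{n/m}\big).\tag{8}$$

**Proof of Corollary 1.** Fix $h$, and let $f_h$ be the model $e=\hat Ph$. By (8),
$$\mathbb E\mathcal L(\hat f)\le\mathbb E\mathcal L(f_h)+C\sqrt\kappa\,n/m.$$
Conditionally on $\hat D_v$, the neighbors of $v$ are i.i.d. with law $\bar P_v$. For $D_v>0$, it follows that
$$\|\mathbb E\xi_v\|\le\Pr(\hat D_v=0)\le\frac1{D_v},\qquad\mathbb E\|\xi_v\|^2\le\mathbb E\frac2{\hat D_v+1}\le\frac2{D_v}.$$
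For a fixed triplet, with $\bar e=\bar Ph$,
$$X:=\Delta_{f_h}-\Delta_{\bar f_h}=\langle\xi_u,\bar e_i-\bar e_j\rangle+\langle\bar e_u,\xi_i-\xi_j\rangle+\langle\xi_u,\xi_i-\xi_j\rangle.$$
Therefore $|\mathbb EX|+\mathbb EX^2\le C(1/D_u+1/D_i+1/D_j)$. By Taylor's theorem, this also bounds the expected change in the loss. Its average under $\mathcal D$ is at most $C\kappa n/m$. ∎

## E Proof of Theorem 2

We bound the worst-case complexity of the class $\mathcal G$ from Appendix D. Let $t$ attain the minimum in $n_{\rm eff}$.

- If $D_v\ge t$, set $p_v=(\sqrt t\,\bar M_v,\iota_v)$ and $\zeta_v=\xi_v+r_v$.
- If $D_v<t$, set $p_v=(0,\iota_v)$ and $\zeta_v=(\bar Mh)_v+\xi_v+r_v$.

Let $H$ stack the rows $h_v/\sqrt t$ and $\zeta_v$. Then $e_v=\phi(H^\top p_v)$. By (2), $\|p_v\|^2\le2$, and by (3),
$$\|H\|_F^2\le(1+2C_0)B^2n/t+18B^2|\{v:D_v<t\}|+2\rho^2n\le Cn_{\rm eff}.$$
Lemma 2 applies to every sequence of triplets and gives
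$$\mathfrak R_m\le CR\sqrt{n_{\rm eff}/m}\,\log^{3/2}(2m).$$

Let $\ell(x)$ equal 1 for $x\le0$, equal $\frac12(1+\cos(\pi x/\gamma))$ on $[0,\gamma]$, and equal 0 for $x\ge\gamma$. Its derivative is $C\gamma^{-2}$-Lipschitz. Moreover, $\mathrm{err}\le\mathcal L$ and $\hat{\mathcal L}\le\widehat{\mathrm{err}}_\gamma$.

Put $\Psi=\sup_{\mathcal G}(\mathcal L-2\hat{\mathcal L})$ and $a=CR^2n_{\rm eff}\log^6(2m)/(\gamma^2m)$. For an i.i.d. sample, Fact 4 gives $\Pr(\Psi>a+Cx/m)\le e^{-x}$ for all $x>0$. Integration yields
$$\mathbb E\exp\big(m(\Psi-a)/(2C)\big)\le2.$$
Since $\Psi$ is convex in the empirical measure, Fact 2 transfers this inequality to transductive learning. Markov's inequality and Lemma 1 finish the proof. ∎

## F Proof of Proposition 1

**Step 1: The distribution.** Take $K$ blocks, each with $D$ users and $D$ items, and group the blocks into pairs. Draw a block uniformly, draw $u$ and $i$ uniformly from it, and draw $j$ uniformly from the partner block. The assumptions hold with $\kappa=1$, and $D_v=D$ for all $v$.

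Let $x_v$ be a scalar $\chi_v\in[-1,1]$ times a unit vector depending only on the block of $v$. Partner blocks use orthogonal unit vectors. Put $\Pi=\sum_l\alpha_l\hat P^l$. All negative scores vanish, so the gap equals
$$G(\chi)=\frac1{2m}(\Pi\chi)^\top Z(\Pi\chi).$$
For $\eta\in[-1,1]^V$, polarization gives
$$G\big(\tfrac{\mathbf 1+\eta}2\big)-G\big(\tfrac{\mathbf 1-\eta}2\big)=\frac1{2m}(\Pi\mathbf 1)^\top Z\,\Pi\eta.$$

The operator $\Pi$ fixes block-constant vectors, except at isolated nodes. The expected number of isolated nodes is at most $ne^{-D}$, and their rows of $Z$ have $\ell_1$-norm $D$. Writing $y=Z\mathbf 1$, we obtain
$$4m\,\mathbb E\sup_\chi|G(\chi)|\ge\mathbb E\sup_\eta\langle y,\Pi\eta\rangle-nDe^{-D}.\tag{9}$$
Below we use that a binomial variable of variance $\varsigma^2\ge1$ has mean absolute deviation at least $c\varsigma$. This follows from its fourth moment and Hölder's inequality.

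**Step 2: The term $n/m$.** Let $N_g$ count the training interactions in block $g$. Choose $\eta=\mathrm{sign}(N_g-D^2)$ on that block. Since $\sum_{v\in g}y_v=2(N_g-D^2)$,
$$\mathbb E\langle y,\Pi\eta\rangle\ge2\sum_g\mathbb E|N_g-D^2|-nDe^{-D}\ge cn$$
for $D\ge D_0$.

**Step 3: The term $\alpha_0\sqrt{n/m}$.** Now choose $\eta=\mathrm{sign}(y)$. Write $\Pi\eta=\alpha_0\eta+\bar Ph+\xi$, where $|h_v|\le1$ and $\xi=(\hat P-\bar P)h$. The three parts are bounded as follows.

- $\mathbb E\langle y,\eta\rangle\ge cn\sqrt D$.
- $\bar Ph$ is constant on each side of each block, so $\mathbb E|\langle y,\bar Ph\rangle|\le2\sum_g\mathbb E|N_g-D^2|\le n$.
- Lemma 1 gives $\mathbb E\|\xi\|^2\le C_0n/D+4ne^{-n}\le Cn/D$. Since $\mathbb E\|y\|^2\le nD$, we get $\mathbb E|\langle y,\xi\rangle|\le Cn$.

Thus $\mathbb E\sup_\eta\langle y,\Pi\eta\rangle\ge c\alpha_0n\sqrt D-Cn$. A suitable convex combination with Step 2 gives the lower bound $cn(\alpha_0\sqrt D+1)$. We substitute this into (9) and use $m=nD/2$ and $D\ge D_0$. ∎

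## G Proof of Proposition 2

We construct a graph on which the convolution keeps all nodes separated. ReLU then makes their features linearly independent, so the dense layer can fit the sampling noise. All asymptotic statements refer to $D\to\infty$.

**Step 1: Separated embeddings.** Identify each of $\mathcal U$ and $\mathcal I$ with a binary vector space of size $N=D^2$. Let $J=\lceil16\log N\rceil$. By a random choice and Hoeffding's inequality, there are characters $\chi_1,\dots,\chi_J$ with $|\sum_a\chi_a(x)|\le J/2$ for all $x\ne0$.

Put $\vartheta=1/40$ and $\pi(x)\propto\prod_a(1+\vartheta\chi_a(x))$. Draw $u$ and $j$ uniformly and $x\sim\pi$, all independently, and set $i=u+x$. Then $D_v=D$ and $\kappa=1$.

The product defining $\pi$ has nonnegative Fourier coefficients, and its sum is at least $N$. Hence
$$\bar A_{ui}\le D(1+\vartheta)^J/N\le2N^{-1/10}.$$
Let $\mu_a'\in[0,1]$ be the mean of $\chi_a$ when the $a$-th factor is omitted from $\pi$. Then
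$$\mu_a:=\mathbb E_\pi\chi_a=\frac{\vartheta+\mu_a'}{1+\vartheta\mu_a'}\ge\vartheta.$$

Set $h_v=\big(\vartheta\chi_a(v)/(\mu_a\sqrt J)\big)_a$, using orthogonal copies of $\mathbb R^J$ for users and items. Then $\|h_v\|\le1$. The vectors $(\bar Ph)_v$ have norm $\vartheta$ and pairwise cosines in $[-\frac12,\frac12]$.

By the Chernoff and Hoeffding bounds, with probability $1-O(nJe^{-cD})$ every $(\hat Ph)_v$ is within $\vartheta/100$ of $(\bar Ph)_v$. The vectors $(\hat Ph)_v$ then have norms at least $\vartheta/2$ and pairwise cosines in $[-0.6,0.6]$.

**Step 2: Independent features.** Multiply all messages by $\Gamma/(2\sqrt d)$, where $\Gamma$ is a $d\times2J$ standard Gaussian matrix. As $d\to\infty$, this map eventually has norm at most 1. The inner product of two ReLU feature vectors converges to one quarter of the product of the original norms times the arc-cosine kernel [20] of their cosine $t$:
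$$\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}=\sum_{p\ge0}c_pt^p.$$
Here $c_p\ge0$. Also $c_p\ge cp^{-5/2}$ for even $p\ge2$, since the second derivative of the kernel is $(2\pi\sqrt{1-t^2})^{-1}$.

Every Hadamard power of the cosine matrix is positive semidefinite. For $p\ge C\log n$, it dominates $I/2$ by diagonal dominance. So for some $d$ and $\Gamma$, the feature matrix $X\in\mathbb R^{d\times n}$ satisfies
$$X^\top X\succeq\lambda I,\qquad\lambda=c\log^{-3/2}n.$$
Any embedding matrix $E$ with $E^\top E\preceq\lambda I$ therefore equals $WX$, where $W=EX^\dagger$ has $\|W\|_2\le1$.

**Step 3: Fitting the noise.** Let $Y_{ui}=Y_{iu}$ be the number of occurrences of $(u,i)$ as a positive pair minus the number as a negative pair, centered by its mean. All other entries of $Y$ are zero. Choose $E^\top E=\frac\lambda2(I+Y/\|Y\|_2)$. Then
$$\mathcal L-\hat{\mathcal L}=\frac{\lambda\|Y\|_F^2}{4m\|Y\|_2}.$$

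The matrix $Y$ is a sum of independent centered matrices of bounded norm, with variance parameter $O(D)$. The matrix Bernstein inequality gives $\|Y\|_2\le C\sqrt{D\log n}$ with probability $1-o(1)$.

All expected positive and negative counts are $o(1)$. By Markov's inequality, with probability $1-o(1)$, at least $m/2$ positive training pairs have no other occurrence of either kind. In that case $\|Y\|_F^2\ge cm$. The gap is then at least $c/(\sqrt D\log^2n)$, and $n/m=2/D$. ∎

## H Proof of Theorem 3

**Step 1: The families.** Take $K$ blocks. Each contains user groups $U_1,U_2,U_3$ and item groups $I_1,I_2,I_3$, all of size $D$. Each user $u$ in a group $U_3$ carries a sign $\theta_u$.

Draw a user uniformly. Then draw $(i,j)$ uniformly from a product of item groups in the same block, chosen as follows.

| User | Product | Probability |
|---|---|---|
| $U_1$ | $I_1\times I_2$ | $1$ |
| $U_2$ | $I_2\times I_1$ | $1$ |
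| $U_3$ | $I_3\times I_1$ | $1-\tau$ |
| $U_3$ | $I_1\times I_2$ | $\tau(1+\theta_u\epsilon)/2$ |
| $U_3$ | $I_2\times I_1$ | $\tau(1-\theta_u\epsilon)/2$ |

We allow either $\tau=1$ and $0<\epsilon\le\frac12$, or $0<\tau\le\frac12$ and $\epsilon=1$. The family $\mathcal P_{\rm MF}$ allows all sign vectors. The family $\mathcal P_{\rm GCN}$ requires the signs to be constant within each block.

We have $\bar A_{ui}\le1/3$. Only items in $I_1\cup I_2$ occur as negatives. Their expected positive counts are at least $D/3$ and their expected negative counts are at most $2D/3$, so $\kappa=2$ suffices.

Every node that can occur has $D_v\ge D/6=m/n$, and every node can occur when $\tau\le\frac12$. Finally, $\mathrm{err}^*=\tau(1-\epsilon)/6$, so the noiseless members are those with $\epsilon=1$.

**Step 2: Proof of (a).** For MF, use the vectors $(1,0)$ on $U_1\cup I_1$, $(-1,0)$ on $U_2\cup I_2$, $(0,1)$ on $I_3$, and $(\theta_u,2)$ on $U_3$. Divide them all by $\sqrt5$. Every triplet that agrees with the optimal ranking then has margin at least $1/5$.

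For the GCN, consider a block with sign $\theta$. Put
$$p_1=\frac1{1+\tau(1+\theta\epsilon)/2},\qquad p_2=\frac1{1+\tau(1-\theta\epsilon)/2}.$$
Both lie in $[\frac12,1]$, and $\theta(p_2-p_1)\ge0$. Choose the following messages.

| Group | $7h$ | $7\bar Ph$ |
|---|---|---|
| $U_1$ | $(1,0)$ | $(\theta+2,\,0)$ |
| $U_2$ | $(-1,0)$ | $(\theta-2,\,0)$ |
| $U_3$ | $(0,1)$ | $(\theta(1+2\tau\epsilon),\,6(1-\tau))$ |
| $I_1$ | $(\theta+2,0)$ | $(p_1,\,1-p_1)$ |
| $I_2$ | $(\theta-2,0)$ | $(-p_2,\,1-p_2)$ |
| $I_3$ | $(\theta,6)$ | $(0,1)$ if $\tau<1$ |

In the last column, comparisons between $I_1$ and $I_2$ have margin at least 1 in the optimal direction. Comparisons of $I_3$ with $I_1$ occur only for $\tau\le\frac12$, and have margin
$$p_1\big(6(1-\tau)-\theta(1+2\tau\epsilon)\big)\ge\tfrac12.$$
Thus $\|h_v\|\le1$, and $\bar Ph$ has margin at least $1/98$ on every triplet that agrees with the optimal ranking.

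Call a node $v$ *bad* if $\|((\hat P-\bar P)h)_v\|>10^{-3}$. The Chernoff bound for $\hat D_v$ and Hoeffding's inequality for its neighbors give $\Pr(v\text{ is bad})\le Ce^{-cD}$. On a triplet with no bad node, passing from $\bar P$ to $\hat P$ changes the margin by at most $0.004<1/98-\gamma$. This proves (a).

**Step 3: Proof of (b).** Let $f_h$ be the model $e=\hat Ph$ just constructed. For the ramp loss,
$$\mathrm{err}(\hat f)\le\mathcal L(\hat f)\le\mathrm{err}_\gamma(f_h)+2\sup|\mathcal L-\hat{\mathcal L}|.$$
By (a) and (8), the excess error is at most $Ce^{-cD}+Cn/m\le Cn/m$.

In the noiseless case, $f_h$ can miss the margin only on triplets that contain a bad node. The number of training triplets containing a given node has second moment at most $CD^2$. Cauchy–Schwarz therefore gives $\mathbb E\,\widehat{\mathrm{err}}_\gamma(f_h)\le Ce^{-cD}$. Moreover,
$$\widehat{\mathrm{err}}_{\gamma/2}(\hat f)\le2\hat{\mathcal L}(\hat f)\le2\,\widehat{\mathrm{err}}_\gamma(f_h).$$
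Apply Theorem 2 with margin $\gamma/2$ and $t=m/n$, and integrate. The terms $1/m$, $e^{-n}$ and $e^{-cD}$ are all $O((n/m)^2)$, which proves (b).

**Step 4: Proof of (c).** For a user $u$ in a group $U_3$, let $g_u\in[-1,1]$ be the average of $\mathrm{sign}(\hat f(u,a)-\hat f(u,b))$ over $(a,b)\in I_1\times I_2$ in the block of $u$. Counting only these comparisons gives
$$\mathrm{err}(\hat f)-\mathrm{err}^*\ge\frac{\tau\epsilon}6\cdot\frac1{KD}\sum_u(1-\theta_ug_u).\tag{10}$$

Suppose that $\theta'$ differs from $\theta$ on exactly $w$ users. For one triplet,
$$\sum_z\Big(\sqrt{\mathcal D_\theta(z)}-\sqrt{\mathcal D_{\theta'}(z)}\Big)^2=\frac{2w\tau\big(1-\sqrt{1-\epsilon^2}\big)}{3KD}\le\frac{2w\tau\epsilon^2}{3KD}.$$
This squared Hellinger distance is subadditive over products and bounds the squared total variation distance. If $wD\tau\epsilon^2=1/4$, the laws of the two samples are therefore within total variation $1/\sqrt6<1/2$. Hence
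$$|\mathbb E_\theta g_u-\mathbb E_{\theta'}g_u|\le1.\tag{11}$$

Draw independent uniform signs, one per block for $\mathcal P_{\rm GCN}$ (so $w=D$), or one per user for $\mathcal P_{\rm MF}$ (so $w=1$). For each $u$, pair the sign vectors that differ only in the sign governing $u$. By (11), $\theta_ug_u$ has overall mean at most $1/2$. By (10), some $\theta$ then has excess error at least $\tau\epsilon/12$.

Since $n/m=6/D$, the following choices prove (c).

| Family | $\tau$ | $\epsilon$ | Lower bound |
|---|---|---|---|
| $\mathcal P_{\rm GCN}$ | $1$ | $1/(2D)$ | $1/(24D)$ |
| $\mathcal P_{\rm GCN}$, noiseless | $1/(4D^2)$ | $1$ | $1/(48D^2)$ |
| $\mathcal P_{\rm MF}$ | $1$ | $1/(2\sqrt D)$ | $1/(24\sqrt D)$ |
| $\mathcal P_{\rm MF}$, noiseless | $1/(4D)$ | $1$ | $1/(48D)$ |

**Step 5: Proof of (d).** Take $\tau=1$, $\epsilon=1/(2\sqrt D)$ and any block-constant $\theta$. This distribution belongs to $\mathcal P_{\rm GCN}$.

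Reversing a user $u$ in a group $U_3$ turns a sample from $\mathcal D_\theta$ into a sample from $\mathcal D_{\theta'}$, where $\theta'$ differs from $\theta$ only at $u$. A reversal-equivariant learner therefore satisfies $\mathbb E_{\theta'}g_u=-\mathbb E_\theta g_u$.

Inequality (11) with $w=1$ now gives $|\mathbb E_\theta g_u|\le1/2$ for every such $u$. By (10), the excess error is at least $1/(24\sqrt D)\ge c\sqrt{n/m}$. ∎
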